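# Instance-Optimal Inference on Absolute Discontinuities in Multivariate Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression discontinuity design with $d\ge2$ running variables, jumps of opposite sign cancel when pooled along the boundary. Samiahulin (2026) therefore proposed the average absolute jump, and stated that an estimator of it is asymptotically normal at the rate of a one-dimensional design. This paper shows that no estimator has that property under the stated assumptions, and determines what is possible instead, one distribution at a time. An explicit index of the set where the jump is nearly zero bounds from below the length of every confidence interval that is valid over a Hölder class. A single interval attains this bound, up to a constant, at all sufficiently smooth distributions. Its coverage requires neither a margin condition nor an accurate first-stage learner. For coverage over functions with two derivatives, the length $n^{-2/5}$ is attainable at a transversal sign change exactly when $d\le10$. When there is no effect, the best length is $n^{-4/(d+9)}$. The results cover both conditional means and densities.

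## 1 Introduction

Many regression discontinuity (RD) designs assign treatment by several scores or by geographic location (Keele and Titiunik (2015)). The cutoff is then a boundary, along which the treatment effect may vary and change sign. This paper asks how precisely the overall size of such a discontinuity can be measured.

Cattaneo, Titiunik and Yu (2025) give uniform bands for the effect along the boundary, and inference for its weighted average. Chen and Gao (2025) show that $n^{-s/(2s+1)}$ is the minimax rate for linear integrals of an $s$-smooth function over a hypersurface, and for regular nonlinear integrals given enough smoothness. Bugni, Crippa and Restrepo (2026) carry the manipulation testing of McCrary (2008) to general boundaries.

The starting point here is Samiahulin (2026), who averages the *absolute* jump. His procedure learns the sign of the jump, reverses the data where that sign is negative, and runs a univariate RD analysis. His Theorems 4 and 5 state asymptotic normality for means and for densities. The proofs bound the probability of a wrong sign at each fixed boundary point. That bound deteriorates near the zeros of the jump, and Section 4 shows that the gap cannot be closed.

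This paper replaces those theorems with a sharp result. Call an interval *honest* if its coverage holds uniformly over a Hölder class of smoothness $s$. The shortest length that an honest interval can have at a given smooth distribution $P$ is shown to be of order
$$\ell_n(P)=n^{-s/(2s+1)}+\omega_n ,$$
where $\omega_n$ is an explicit index of the places where the jump under $P$ is small. One interval attains this order at all such distributions at once (Theorems 3 and 4). It is a normal interval whose upper end is extended by a confidence bound on the loss from wrong signs.

The result adds to two literatures. The first concerns inference after a sign has been estimated. Luedtke and van der Laan (2016) and Whitehouse et al. (2025) obtain two-sided intervals for optimal policy values under margin conditions and first-stage rates. Coverage here needs neither. The second concerns optimal length. Honest intervals for linear functionals cannot shrink faster at smooth functions (Low (1997), Armstrong and Kolesár (2018)). For the $L_1$ norm, Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020) study the worst-case estimation error in white noise. The length $\ell_n(P)$ is polynomially smaller than the corresponding worst case, and its exponent varies with $P$.

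Several ideas are borrowed. Judging length separately at each distribution follows Cai, Low and Xia (2013). Estimating the error of a pilot by a U-statistic follows Robins and van der Vaart (2006). The index resembles the mixed $\ell_1$–$\ell_2$ quantities of instance-wise testing (Valiant and Valiant (2017), Blais, Canonne and Gur (2019)), and Balakrishnan and Wasserman (2019) use a spatially varying resolution in that problem. The lower bounds use random-sign priors (Ingster and Suslina (2003)) and randomly shifted dyadic grids (Nazarov, Treil and Volberg (2003)).

After an example and the assumptions, Section 2 defines the parameter and the index. Section 3 constructs the interval and states its optimality. Section 4 returns to the original theorems, and Section 5 lists open questions. All proofs are in the appendix.

### 1.1 Simple Example

Let $X$ be uniform on $[-1,1]^d$, with treatment when $X_d\ge0$. Let $Y\in\{-1,1\}$ have conditional mean $\tau(X)$ if treated and $0$ otherwise. Suppose coverage is required over a class with two bounded derivatives. Theorems 1, 3 and 4 give the following orders.

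| True effect $\tau(x)$ | Best honest length | Order is $n^{-2/5}$ for |
|---|---|---|
| $1/2$ | $n^{-2/5}$ | every $d$ |
| $x_1/2$ | $n^{-2/5}+n^{-8/(d+10)}$ | $d\le10$ |
| $x_1^2/2$ | $n^{-2/5}+n^{-6/(d+10)}$ | $d\le5$ |
| $x_1^3/2$ | $n^{-2/5}+n^{-16/(3d+29)}$ | $d\le3$ |
| $0$ | $n^{-4/(d+9)}$ | no $d\ge2$ |

Each of these effects is easy to estimate. The extra length is the cost of ruling out small oscillations near its zeros.

### 1.2 Setup and Notation

The running vector $X$ takes values in a compact set $\mathbb X\subset\mathbb R^d$, $d\ge2$. This set is divided into known Borel regions $\Omega_+$ (treated) and $\Omega_-$ (untreated). The assignment boundary $\mathcal B$ is compact and nonempty, and $S$ is $(d-1)$-dimensional Hausdorff measure on it.

For $s>0$, the Hölder norm $\|g\|_{(s)}$ of a function on $\mathbb R^d$ adds the sup norms of its derivatives of order at most $\lceil s\rceil-1$ to the $(s-\lceil s\rceil+1)$-Hölder constants of the highest ones. Fix $s>0$ and $L>1$.

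**Assumption 1.** There is $c_0>0$ such that, for all $x\in\mathcal B$ and $0<r\le1$,
$$c_0r^{d-1}\le S(B(x,r))\le r^{d-1}/c_0,\qquad \mathrm{Leb}(\Omega_\pm\cap B(x,r))\ge c_0r^d .$$

**Assumption 2.** The data are $n$ independent draws from a law $P$.

**Assumption 3 (outcome model).** On $\mathbb X$, $X$ has a density $f\ge1/L$ with $\|f\|_{(s)}\le L$. On $\Omega_\pm$, $\mathbb E[Y\mid X=x]=\mu_\pm(x)$ with $\|\mu_\pm\|_{(s)}\le L$. Also $|Y|\le L$ and $\mathbb V(Y\mid X)\ge1/L$.

**Assumption 4 (density model).** On $\Omega_\pm$, the density $f$ of $X$ equals $f_\pm\ge1/L$, with $\|f_\pm\|_{(s)}\le L$.

Assumptions 1 and 2 hold throughout. Every result applies to both models, and $\mathcal P=\mathcal P(s,L)$ denotes the laws satisfying Assumption 3 or Assumption 4, as the case may be.

Assumption 1 allows corners and Lipschitz boundaries, but not cusps. Compared with Samiahulin (2026), the smoothness bound $L$ is treated as known, as is usual for honest inference. The joint density is also bounded below in both models.

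Fix $\alpha\in(0,1/2)$. A possibly randomized interval $I_n$, of length $|I_n|$, is *honest* for a parameter $\theta$ if
$$\liminf_{n}\inf_{P\in\mathcal P}P(\theta(P)\in I_n)\ge1-\alpha .$$

Write $v_n=n^{-s/(2s+1)}$ and $h_k=2^{-k}$. Positive constants $c,C$ may change between lines and do not depend on $n$ or $P$. The sample size is taken to be large. Assumption 1 gives three facts used without further comment:

- A set of diameter $O(h)$ has $S$-measure $O(h^{d-1})$.
- At most $Ch^{1-d}$ disjoint cubes of side $h$ meet $\mathcal B$.
- The points within distance $O(h)$ of $\mathcal B$ have volume $O(h)$.

## 2 Identification

### 2.1 Treatment Effect Heterogeneity and Density Manipulation

In the outcome model let $\tau=\mu_+-\mu_-$, and set $Z=Y$, $q=\tau f$ and $D=\int f\,dS$. In the density model set $Z=1$, $q=f_+-f_-$ and $D=1$. In both, $q$ is the jump of $\mathbb E[Z\mid X=x]f(x)$ across $\mathcal B$. It is identified by continuity and Assumption 1. The parameter is
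$$\theta=\frac1D\int|q|\,dS .$$
This is $\tau_\Gamma$ of Samiahulin (2026) in the first model and his $\tau^f_\Lambda$ in the second. The global null is $\theta=0$.

Any sign rule $G:\mathcal B\to\{-1,1\}$ splits the parameter as
$$\theta=\theta_G+\frac{\Delta}{D},\qquad \theta_G=\frac1D\int Gq\,dS,\qquad \Delta=\int(|q|-Gq)\,dS\ge0 .\tag{1}$$
The term $\theta_G$ can be estimated at the univariate rate. The difficulty is to bound the *sign loss* $\Delta$.

### 2.2 An Index of the Near-Zero Set

Let
$$k_0=\Big\lceil\frac{\log_2n}{2s+d}\Big\rceil,\qquad k_1=\Big\lceil\frac{2\log_2n}{4s+d+1}\Big\rceil .$$
Let $\mathcal Q_k$ be the half-open dyadic cubes of side $h_k$ that meet $\mathcal B$, and let $\mathcal Q=\bigcup_{k=k_0}^{k_1}\mathcal Q_k$. For $Q\in\mathcal Q_k$ define
$$a_Q=a_Q(q)=h_k^s\,S\{x\in Q:|q(x)|\le h_k^s\},\qquad N_Q=N_k=(nh_k^{2s+d})^{-2}\ge1 .$$
To interpret these, consider a bump of width $h_k$, height of order $h_k^s$ and random sign. Placed on $Q$, it raises $\int|q|\,dS$ by about $a_Q$ on average. About $N_k$ such bumps can be added before the data reveal them.

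Define $\omega_n(q)$ as the unique $t>0$ that solves
$$\sum_{Q\in\mathcal Q}a_Q\min\{1,N_Qa_Q/t\}=t,\tag{2}$$
with $\omega_n(q)=0$ if every $a_Q$ is zero. Set
$$\ell_n(P)=v_n+\omega_n(q).$$

**Theorem 1.** *For every $P\in\mathcal P$, $\ell_n(P)\le Cn^{-2s/(4s+d+1)}$. For fixed $P$, with implied constants depending on $P$:*

*(a) If $q$ has no zero on $\mathcal B$, then $\ell_n(P)\asymp v_n$.*

*(b) If $S\{q=0\}>0$, then $\ell_n(P)\asymp n^{-2s/(4s+d+1)}$.*

*(c) Let $|q(x)|\asymp\mathrm{dist}(x,\mathcal Z)^p$ on $\mathcal B$, with $p>0$. Here $\mathcal Z\subset\mathcal B$ is closed and nonempty, and has codimension $\nu\in(0,d-1]$ in the sense that*
$$S\{y\in B(x,h):\mathrm{dist}(y,\mathcal Z)\le r\}\asymp r^\nu h^{d-1-\nu}\qquad(x\in\mathcal Z,\ 0<r\le h\le1).$$
*Then*
$$\ell_n(P)\asymp v_n+n^{-\frac{2s(1+\nu/p)}{4s+d+1+\nu\min(1,s/p)}} .$$

A transversal sign change has $p=\nu=1$. For $s\ge1$, it gives $\ell_n(P)\asymp v_n$ exactly when $d\le4s+2$.

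## 3 Estimation and Inference

Fix a number
$$\gamma>\gamma_0:=\frac{ds(4s+d+3)}{2(s+1)(d+1)} .$$
One has $\gamma_0>s$. Coverage will need only $s$ derivatives, while optimal length is obtained at laws with $\gamma$ derivatives. When $s=d=2$, $\gamma_0=26/9$, so three derivatives suffice.

### 3.1 The Signed Estimator

Let $\mathbf r(u)$ list the monomials of degree less than $\gamma$. For $0<h\le1$, take a grid of cubes of side $h$, and choose $x_Q\in Q\cap\mathcal B$ in each cube $Q$ that meets $\mathcal B$. Put $O_Q^\pm=\Omega_\pm\cap B(x_Q,h)$ and $\mathbf r_Q(u)=\mathbf r((u-x_Q)/h)$. For $x\in Q\cap\mathcal B$, define
$$K_h^\pm(x,u)=\mathbf r_Q(x)'\Big(\int_{O_Q^\pm}\mathbf r_Q\mathbf r_Q'\Big)^{-1}\mathbf r_Q(u)\,\mathbb 1\{u\in O_Q^\pm\},\qquad K_h=K_h^+-K_h^- .$$

Divide the sample into a first part of size $n_1\in[n/\log n,\,n/2]$ and a second part of size $n_2=n-n_1$. Write $\mathbb E_1,\mathbb E_2$ for the two sample averages. For $s'\in\{s,\gamma\}$, let $\hat q_{s'}(x)=\mathbb E_1[ZK_h(x,X)]$ with $h=(\log n/n_1)^{1/(2s'+d)}$.

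**Lemma 1.** *The kernels satisfy $|K_h^\pm(x,u)|\le Ch^{-d}\mathbb 1\{|u-x|\le Ch\}$. There are constants $C_1,C_2$ such that, for every $P\in\mathcal P$:*

*(a) $|\mathbb E[ZK_h(x,X)]-q(x)|\le C_1h^s$ on $\mathcal B$. In the outcome model, also $|\mathbb E K_h^+(x,X)-f(x)|\le C_1h^s$.*

*(b) With probability at least $1-1/n$, $\sup_{\mathcal B}|\hat q_s-q|\le\epsilon_n:=C_2(\log n/n_1)^{s/(2s+d)}$.*

*Both parts hold with $\gamma$ in place of $s$ on $\mathcal P(\gamma,L_1)$, with constants depending on $L_1$.*

The estimator is built in three steps.

1. Compute any measurable estimate $q^\dagger$ of $q$ from the first part of the sample, for example by random forests. The *default* is $q^\dagger=\hat q_\gamma$.
2. Let $\tilde q(x)$ be the point of $[\hat q_s(x)-\epsilon_n,\hat q_s(x)+\epsilon_n]$ nearest to $q^\dagger(x)$. Set $G=1$ where $\tilde q\ge0$ and $G=-1$ elsewhere.
3. With a bandwidth $b$ and the weights described next, compute
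$$\hat D=\mathbb E_2[w_D(X)],\qquad\hat\theta=\frac{\mathbb E_2[Zw(X)]}{\hat D},\qquad\hat\sigma^2=\frac{\mathbb E_2[(Zw(X)-\hat\theta w_D(X))^2]}{n_2\hat D^2}.$$

Here $w_D(u)=\int K_b^+(x,u)\,dS(x)$ in the outcome model, and $w_D=1$ in the density model.

To define $w$, write $w_{g,b}(u)=\int g(x)K_b(x,u)\,dS(x)$ and fix $c_2>0$. Take $w=w_{G,b}$ if $b\int w_{G,b}^2\ge c_2^2$. Otherwise take
$$w=w_{G,b}+c_2(w_{1,c_3b}-w_{1,b}),$$
where $c_3$ is a small constant specified in the proof of Theorem 2. The extra term estimates zero. It keeps the variance from collapsing when $G$ oscillates rapidly.

By Lemma 1(a), there is a constant $C_3$ such that, for all $P\in\mathcal P$ and all fixed $G$,
$$|\mathbb E[Zw(X)-\theta_Gw_D(X)]|\le C_3b^s .\tag{3}$$

**Theorem 2.** *Let $nb\to\infty$ and $nb^{2s+1}\to0$. For every first stage $q^\dagger$,*
$$(\hat\theta-\theta_G)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)\quad\text{uniformly over }\mathcal P .$$
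*The same holds with $\theta$ in place of $\theta_G$ on any subclass where $\sqrt{nb}\,\epsilon_nS\{0<|q|\le2\epsilon_n\}\to0$ uniformly. This includes the entire null $\theta=0$.*

Rejecting when $\hat\theta/\hat\sigma$ exceeds the normal quantile $z_{1-\alpha}$ therefore gives a global test of asymptotic size $\alpha$, for any learner and in any dimension.

### 3.2 Accounting for Sign Errors

A first bound on $\Delta$ comes from the band in Lemma 1(b):
$$\hat\Delta_0=4\epsilon_nS\{|\tilde q|\le2\epsilon_n\}.$$
A sharper bound examines each part of the boundary at its own resolution.

**Choosing the resolution.** Put $\tilde a_Q=a_Q(2\tilde q)$ and $\tilde t=v_n+\omega_n(2\tilde q)$. Call $Q\in\mathcal Q$ *heavy* if $N_Q\tilde a_Q\ge\tilde t$ or $Q\in\mathcal Q_{k_1}$, and *light* otherwise. For $x\in\mathcal B$, let $k(x)$ be the first $k\ge k_0$ at which either $2|\tilde q(x)|>h_k^s$ or the cube of $\mathcal Q_k$ containing $x$ is heavy. With $c_1=\min\{1,(4C_1)^{-1/s}\}$, set
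$$\rho(x)=h_{k(x)}^s,\qquad K^*(x,u)=K_{c_1h_{k(x)}}(x,u).$$

**Measuring the first-stage error.** For observations in the second part of the sample, let $\xi_i(x)=Z_iK^*(x,X_i)-\tilde q(x)$. Compute
$$U=\frac1{n_2(n_2-1)}\sum_{i\ne j}\int\frac{\xi_i\xi_j}{\rho}\,dS,$$
$$V=\frac{L^3}{n_2-1}\left(\iint\frac{\big(\int K^*(x,u)K^*(y,u)\,du\big)^2}{\rho(x)\rho(y)}\,dS(x)\,dS(y)\right)^{1/2}.$$

**Forming the interval.** Fix $\beta\in(0,\alpha)$ and let
$$\hat\Delta_1=4U_++\frac{14V}{\beta}+\int(\rho-2|\tilde q|)_+\,dS,\qquad\hat\Delta=\min\{\hat\Delta_0,\hat\Delta_1\}.$$
With $\hat c=z_{1-(\alpha-\beta)/2}\,\hat\sigma+C_3b^s/\hat D$, report
$$\mathrm{CI}_n=\big[\hat\theta-\hat c,\ \ \hat\theta+\hat c+2\hat\Delta/\hat D\big],$$
or the whole line if $\hat D\le0$.

**Theorem 3.** *Let $b=n^{-1/(2s+1)}$.*

*(a) For every first stage, $P(\Delta\le\hat\Delta)\ge1-\beta-1/n$ for all $P\in\mathcal P$, and $\mathrm{CI}_n$ is honest. Uniformly over $\mathcal P$,*
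$$|\mathrm{CI}_n|=O_p\big(v_n+\epsilon_nS\{|q|\le4\epsilon_n\}\big).$$

*(b) With the default first stage, for every $L_1$ and uniformly over $\mathcal P\cap\mathcal P(\gamma,L_1)$,*
$$|\mathrm{CI}_n|=O_p(\ell_n(P)).$$
*The same holds for any first stage with $\sup_{\mathcal B}|q^\dagger-q|=O_p(n^{-\gamma_0/(2\gamma_0+d)})$ uniformly over that class.*

The interval uses neither $L_1$ nor any knowledge of the zeros of $q$.

### 3.3 Optimality

The matching lower bound applies even to an interval designed with the particular law $P$ in mind.

**Theorem 4.** *Let $1\le L'<L$ and $\zeta>0$. There is $c>0$ such that, for every honest interval $I_n$ and every $P\in\mathcal P(s,L')$,*
$$\liminf_nP\big(|I_n|\ge c\,\ell_n(P)\big)\ge1-2\alpha-\zeta .$$

Theorems 3 and 4 together give the optimal order of length, with no logarithmic gap, at every $\gamma$-smooth law in $\mathcal P(s,L')$.

The roughest laws are harder. The next statement adapts the moment-matching argument of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

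**Theorem 5.** *Suppose that for some $1\le L'<L$ the class $\mathcal P(s,L')$ contains a law $P_0$ with $\theta=0$. Let $\delta_n=(\log n/n)^{s/(2s+d)}/\log n$.*

*(a) Every honest interval satisfies $\liminf_n\sup_{P\in\mathcal P}P(|I_n|\ge c\delta_n)\ge1-2\alpha$.*

*(b) Let $T_n$ be any possibly randomized estimators, and let $\delta_n'=o(\delta_n)$. There is one law $P\in\mathcal P$, not depending on $n$, with $\limsup_nP(|T_n-\theta|\ge\delta_n')\ge1/4$.*

With $n_1\asymp n$, the worst-case length of $\mathrm{CI}_n$ is thus within a factor $\log n$ of optimal. Moreover, Theorem 1 gives $\sup_P\ell_n(P)=o(\delta_n)$. Hence no honest interval satisfies Theorem 3(b) uniformly over all of $\mathcal P$, and some restriction on the laws is necessary there.

## 4 Application to the Original Theorems

Take $s=2$, and let the treated region be a closed ball inside a cube. Under $P_0$, let $X$ be uniform and let $Y$ be an independent random sign. The proof of Theorem 5(b) adds to $\mu_+$ a series of smooth functions whose norms $\|\cdot\|_{(2)}$ have an arbitrarily small sum. The resulting law has uniform $X$, binary $Y$, $\mu_-=0$, and a twice continuously differentiable $\mu_+$ with $|\mu_+|\le1/2$. It satisfies Assumptions 1–8 of Samiahulin (2026).

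With a bandwidth of order $n^{-a}$, his standard error is $O_p(n^{-(1-a)/2})$. His Theorem 4 would then give an estimation error of that order at this law. This contradicts Theorem 5(b) whenever $a<d/(d+4)$. For every $d\ge2$, that range contains both the MSE-optimal choice $a=1/5$ and the coverage-optimal choice $a=1/4$. The density model rules out the same rates for his Theorem 5.

The intended conclusion does hold in a weaker form. The proof of Theorem 3 shows that $\mathrm{CI}_n$ remains honest for the bandwidths of Theorem 2. Take the default first stage and a $\gamma$-smooth law with $\ell_n(P)=o((nb)^{-1/2})$. The endpoints of $\mathrm{CI}_n$ then equal $\hat\theta\pm z_{1-(\alpha-\beta)/2}\hat\sigma$ up to $o_p(\hat\sigma)$. Conversely, if $P\in\mathcal P(s,L')$ and $\sqrt{nb}\,\ell_n(P)\to\infty$, Theorem 4 shows that no honest interval is that short at $P$.

## 5 Conclusion

The precision of honest inference on an absolute discontinuity is governed by the set where the jump is nearly zero. The index (2) measures this up to constants, and one interval attains it at all sufficiently smooth laws.

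Two questions remain. The threshold $\gamma_0$ is sufficient, but is not shown to be the smallest possible. The constants in $\hat\Delta$ are also conservative, and their calibration in samples of practical size has not been studied here.

## 6 Appendix

The definitions of $k_0$ and $k_1$, with $d\ge2$, give
$$N_{k_0}\asymp1,\qquad N_{k_1}\asymp h_{k_1}^{1-d},\qquad h_{k_0}^{2s+d-1}=o(v_n^2).\tag{4}$$

### 6.1 Auxiliary Results

#### 6.1.1 Proof of Lemma 1

The polynomials of degree less than $\gamma$ with unit coefficient vector form a compact set, and each vanishes only on a null set. So there is $\epsilon>0$ such that each exceeds $\epsilon$ in absolute value on the unit ball, outside a set of volume $c_0/2$. By Assumption 1, the matrix inverted in $K_h^\pm$ has smallest eigenvalue at least $c_0\epsilon^2h^d/2$. This gives the bound on the kernels.

By construction, $\int K_h^\pm(x,u)g(u)\,du=g(x)$ for every polynomial $g$ of degree less than $\gamma$. Part (a) follows by Taylor expansion at $x$ of $\mu_\pm f$, $f$ or $f_\pm$.

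For (b), $\sup_{\mathcal B}|\hat q_s-\mathbb E\hat q_s|$ is at most $C$ times the largest absolute coordinate of the $O(h^{1-d})$ vectors
$$(\mathbb E_1-\mathbb E)\big[h^{-d}Z\,\mathbf r_Q(X)\mathbb 1\{X\in O_Q^\pm\}\big].$$
Each summand is bounded by $Ch^{-d}$ and has variance at most $Ch^{-d}$. Since $\log n/(n_1h^d)=h^{2s}$, Bernstein's inequality and a union bound give the bound $Ch^s$ with probability at least $1-1/n$. Adding the bias from (a) proves (b). The argument for $\gamma$ is identical. ∎

#### 6.1.2 Properties of the Index

**Lemma 2.** *The index $\omega=\omega_n(q)$ is nondecreasing in each $a_Q$. Moreover:*

*(a) If $t\ge\omega$ and $t>0$, then $\sum_{N_Qa_Q\ge t}a_Q\le t$ and $\sum_{N_Qa_Q<t}N_Qa_Q^2\le t^2$.*

*(b) For any $\pi_Q\in[0,1]$, $\sum\pi_Qa_Q\le\omega\{1+(\sum\pi_Q^2/N_Q)^{1/2}\}$.*

*(c) For any $\mathcal Q'\subset\mathcal Q$, $\omega\le\sum_{\mathcal Q'}a_Q+(\sum_{\mathcal Q\setminus\mathcal Q'}N_Qa_Q^2)^{1/2}$.*

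*Proof.* The case $\omega=0$ is trivial. The left side of (2) is nondecreasing in $a_Q$ and nonincreasing in $t$. This gives monotonicity. It also shows that the left side is at most $t$ when $t\ge\omega$, which gives (a).

For (b), split the sum as in (a) with $t=\omega$, and apply Cauchy–Schwarz to the second part. For (c), call the two terms on the right $A$ and $B$. Equation (2) gives $\omega\le A+B^2/\omega$, so $\omega\le A+B$. ∎

#### 6.1.3 Perturbing a Law

For a cube $R$ of side $h_R\le1$, let $R^\circ$ be the concentric cube of half the side. Fix a smooth function with values in $[0,1]$ that is supported in the interior of the unit cube and equals one on its concentric half-size cube. Let $\varphi_R$ be its copy rescaled to $R$. Put $\lambda=f$ in the outcome model and $\lambda=1$ in the density model, so that $1/L\le\lambda\le L$ on $\mathcal B$.

**Lemma 3.** *Let $P\in\mathcal P(s,L')$ with $1\le L'\le L$. There are functions $\psi_R$ of one observation, with $\mathbb E\psi_R=0$ and $|\psi_R|\le C\varphi_R(X)$, that have the following property. Take finitely many disjoint cubes and numbers $|t_R|\le\eta h_R^s$, with $\eta$ below a fixed constant. Then $dP_t=(1+\sum t_R\psi_R)\,dP$ defines a law in $\mathcal P(s,L'+C\eta)$. It has the same $D$, and its jump is $q+\lambda\sum t_R\varphi_R$.*

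*Proof.* Each $t_R\varphi_R$ has Hölder norm at most $C\eta$. Any two points meet at most two of the supports, so $\|\sum t_R\varphi_R\|_{(s)}\le C\eta$.

In the outcome model take
$$\psi_R=\varphi_R(X)\mathbb 1\{X\in\Omega_+\}\frac{Y-\mu_+(X)}{\mathbb V(Y\mid X)} .$$
This preserves the law of $X$ and the bound on $Y$. It adds $\sum t_R\varphi_R$ to $\mu_+$, and changes the conditional variance by $O(\eta)$.

In the density model take $\psi_R=\varphi_R(X)(\mathbb 1\{X\in\Omega_+\}-\kappa_R)/f(X)$, where $\kappa_R=\int_{\Omega_+}\varphi_R/\int_{\mathbb X}\varphi_R\in[0,1]$ and $0/0=0$. This adds $\sum(1-\kappa_R)t_R\varphi_R$ to $f_+$ and subtracts $\sum\kappa_Rt_R\varphi_R$ from $f_-$. ∎

### 6.2 Proofs of Theorems

#### 6.2.1 Proof of Theorem 1

At level $k$, $\sum_{\mathcal Q_k}a_Q^2\le Ch_k^{2s+d-1}$. Lemma 2(c) with $\mathcal Q'=\emptyset$, together with (4), gives
$$\omega_n^2\le C\sum_kN_kh_k^{2s+d-1}\le CN_{k_1}h_{k_1}^{2s+d-1}\le Ch_{k_1}^{2s}.$$
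Since also $v_n\le Ch_{k_1}^s$, this is the general upper bound. In case (a), all $a_Q$ vanish for large $n$.

Let $A_k=\sum_{\mathcal Q_k}a_Q=h_k^sS\{|q|\le h_k^s\}$. If at most $CN_k$ cubes of level $k$ have $a_Q>0$, then Lemma 2(b), with $\pi$ the indicator of those cubes, gives
$$A_k\le C\omega_n .\tag{5}$$
Taking $k=k_1$ proves (b).

For (c), write $h=h_k$, $r=h^{s/p}$ and $M_k=\max(r,h)^\nu h^{1-d}$. The hypotheses give $A_k\asymp h^sr^\nu$ and
$$\max_{\mathcal Q_k}a_Q\le Ch^s\min(r,h)^\nu h^{d-1-\nu}\le CA_k/M_k .$$
Choose a point with $|q|\le h^s$ in each cube having $a_Q>0$. The balls of radius $h$ around these points have bounded overlap and lie within $C\max(r,h)$ of $\mathcal Z$. Hence there are at most $CM_k$ such cubes.

Let
$$k_*=\Big\lceil\frac{2\log_2n}{4s+d+1+\nu\min(1,s/p)}\Big\rceil\in[k_0,k_1].$$
Then $M_{k_*}\asymp N_{k_*}$, so (5) gives $\omega_n\ge cA_{k_*}$. In the other direction, Lemma 2(c) gives
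$$\omega_n\le\sum_{k>k_*}A_k+C\Big(\sum_{k\le k_*}N_kA_k^2/M_k\Big)^{1/2}.$$
The first sum is $O(A_{k_*})$. The terms of the second are of order $n^{-2}$ times a fixed power of $h_k$, so their sum is $O(A_{k_*}^2+n^{-2}\log n)$. Thus $\ell_n\asymp v_n+A_{k_*}$, which is the stated rate. ∎

#### 6.2.2 Proof of Theorem 2

For $|g|\le1$, Lemma 1 shows that $w_{g,b}$ is bounded by $C/b$ and supported on a set of volume at most $Cb$. Since $\int_{\Omega_+}w_{1,b}=S(\mathcal B)$, Cauchy–Schwarz gives $c/b\le\int w_{1,b}^2\le C/b$. Hence $c_3\in(0,1)$ can be fixed so that $b\int(w_{1,c_3b}-w_{1,b})^2\ge4$ for all $b\le1$. The triangle inequality then gives $b\int w^2\ge c_2^2$ for every $G$.

Assume for now only that $b\to0$ and $nb\to\infty$. Condition on the first stage and put $W=Zw(X)-\theta_Gw_D(X)$. Then
$$\hat D(\hat\theta-\theta_G)=\mathbb E_2W,\qquad|W|\le C/b,\qquad\mathbb EW^2\le C/b .$$
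In the outcome model, $\mathbb V(W)\ge L^{-2}\int w^2$. In the density model, $\mathbb V(W)\ge L^{-1}\int w^2-C$. So $\mathbb V(W)\asymp1/b$, and the Berry–Esseen error for $\mathbb E_2W$ is $O((nb)^{-1/2})$.

Chebyshev's inequality, Lemma 1(a) and (3) give
$$\hat D-D=o_p(1),\quad\hat\theta-\theta_G=o_p(1),\quad\mathbb E_2W^2=\mathbb V(W)+o_p(1/b),\quad\mathbb E_2w_D^2=O_p(1/b).$$
Hence $n_2\hat D^2\hat\sigma^2/\mathbb V(W)\to1$ in probability. All bounds are uniform in $P$ and $G$. Therefore, uniformly,
$$\frac{\hat\theta-\theta_G-\mathbb EW/\hat D}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad P\big(c\le\sqrt{nb}\,\hat\sigma\le C\big)\to1 .\tag{6}$$
When $nb^{2s+1}\to0$, (3) makes the term $\mathbb EW/\hat D$ negligible. This proves the first claim.

On the event of Lemma 1(b),
$$|\tilde q-q|\le\min\{2\epsilon_n,|q^\dagger-q|\}.\tag{7}$$
Where $Gq<0$, this forces $|q|+|\tilde q|\le2\epsilon_n$. Thus
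$$\Delta\le4\epsilon_nS\{0<|q|\le2\epsilon_n\},\qquad\Delta\le\hat\Delta_0\le4\epsilon_nS\{|q|\le4\epsilon_n\}.\tag{8}$$
The first inequality, with (1) and (6), proves the second claim. ∎

#### 6.2.3 Proof of Theorem 3

Condition on the first stage. Let $e(x)=\mathbb E\xi_i(x)$, and let $\|\cdot\|$ be the norm of $L^2(dS/\rho)$.

*Step 1: coverage.* By the choice of $c_1$, $|q-\tilde q|\le|e|+\rho/4$. Also $-Gq\le|q-\tilde q|-|\tilde q|$ and $|e|-\rho/4\le e^2/\rho$. Hence
$$|q|-Gq=2(-Gq)_+\le2e^2/\rho+(\rho-2|\tilde q|)_+ .$$
Integrating gives
$$\Delta\le2\|e\|^2+\int(\rho-2|\tilde q|)_+\,dS .\tag{9}$$

Let $\Sigma$ be the covariance operator of $\xi_i$ in $L^2(dS/\rho)$. Since $\mathbb E[Z^2\mid X]f(X)\le L^3$, $\Sigma$ is dominated in the positive semidefinite order by the operator with kernel $L^3\int K^*(x,u)K^*(y,u)\,du$. The Hilbert–Schmidt norm is monotone in this order, so $\|\Sigma\|_{HS}\le(n_2-1)V$. Therefore $\mathbb EU=\|e\|^2$ and
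$$\mathbb V(U)=\frac{4\langle e,\Sigma e\rangle}{n_2}+\frac{2\|\Sigma\|_{HS}^2}{n_2(n_2-1)}\le4V\|e\|^2+2V^2 .\tag{10}$$
By Chebyshev's inequality, with probability at least $1-\beta$,
$$\|e\|^2\le U+\beta^{-1/2}\big(2\sqrt V\|e\|+\sqrt2V\big)\le U+\tfrac12\|e\|^2+(2+\sqrt2)V/\beta .$$
On this event $\|e\|^2\le2U+7V/\beta$, and (9) gives $\Delta\le\hat\Delta_1$.

With (8), this shows $P(\Delta\le\hat\Delta)\ge1-\beta-1/n$. By (3) and (6), $|\hat\theta-\theta_G|\le\hat c$ and $0<\hat D\le2D$ hold with probability at least $1-\alpha+\beta-o(1)$. Honesty now follows from (1). The length is $O_p(v_n+\hat\Delta)$, so (8) completes (a).

*Step 2: heavy cubes.* Apply Lemma 2(a) to $2\tilde q$, and (5) at level $k_1$. This gives
$$\sum_{Q\text{ heavy}}\tilde a_Q\le C\tilde t,\qquad\sum_{Q\text{ light}}N_Q\tilde a_Q^2\le\tilde t^2 .\tag{11}$$
If $\rho(x)>2|\tilde q(x)|$, the cube at which $x$ stopped is heavy. Hence $\int(\rho-2|\tilde q|)_+\,dS\le C\tilde t$.

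*Step 3: the bound $V\le C\tilde t$.* For $Q\in\mathcal Q_k$ put $m_Q=S\{x\in Q:k(x)=k\}$, and let
$$y_k=\frac{(\sum_{\mathcal Q_k}m_Q^2)^{1/2}}{nh_k^{s+d}} .$$
By (4), $y_{k_0}^2\le CN_{k_0}h_{k_0}^{2s+d-1}=o(v_n^2)$. If $k(x)=k>k_0$, then $x$ lies in a light cube of level $k-1$, and $2|\tilde q(x)|\le h_{k-1}^s$. So $y_k^2\le C\sum N_Q\tilde a_Q^2$, where the sum runs over the light cubes of level $k-1$. By (11),
$$\sum_ky_k^2\le C\tilde t^2 .\tag{12}$$

Suppose $k(x)=k\le l=k(y)$. Then $|\int K^*(x,u)K^*(y,u)\,du|\le Ch_k^{-d}$, and this integral vanishes unless $|x-y|\le Ch_k$. Call $Q\in\mathcal Q_k$ and $Q'\in\mathcal Q_l$ neighbours if they are within that distance. Each $Q'$ has $O(1)$ neighbours, and each $Q$ has $O(2^{(l-k)d})$. By Cauchy–Schwarz, the contribution of levels $(k,l)$ to $V^2$ is at most
$$\frac{C}{n^2h_k^{2d}h_k^sh_l^s}\sum_{\text{neighbours}}m_Qm_{Q'}\le C\,2^{-(l-k)d/2}y_ky_l .$$
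Summing over $k\le l$ and using (12) gives $V\le C\tilde t$.

*Step 4: the term $U$.* Let $h_*=(nv_n)^{-2/(2s+d+1)}$ and $\epsilon_*=n^{-\gamma_0/(2\gamma_0+d)}$. The definition of $\gamma_0$ gives
$$\frac d{2\gamma_0+d}=\frac{(s+1)(d+1)}{(2s+1)(2s+d+1)}<\frac{d+1}{4s+d+1},$$
where the inequality is equivalent to $d>1$. It follows that
$$nh_*^{(d+1)/2}=\epsilon_*^{-2},\qquad h_*^{-s}=v_n\epsilon_*^{-2},\qquad\epsilon_*=o(h_{k_1}^s).$$

Cauchy–Schwarz and (12) give
$$h_k^{-s}S\{k(x)=k\}\le Cy_k\,nh_k^{(d+1)/2}\le C\tilde t\,nh_k^{(d+1)/2}.$$
Use this for the levels with $h_k<h_*$, and use $\rho\ge h_*^s$ at the other levels. The result is
$$\int dS/\rho\le Ch_*^{-s}+C\tilde t\,nh_*^{(d+1)/2}\le C\tilde t\,\epsilon_*^{-2}.\tag{13}$$

Now let $P\in\mathcal P\cap\mathcal P(\gamma,L_1)$. The default first stage has error $o_p(\epsilon_*)$ by Lemma 1. For it, or for any first stage allowed in (b), (7) gives $\sup|\tilde q-q|=O_p(\epsilon_*)$. The bias of $K^*$ is $O(h_{k_0}^\gamma)=o(\epsilon_*)$, because $\gamma>\gamma_0>s$. Hence $\sup|e|=O_p(\epsilon_*)$, and (13) gives $\|e\|^2=O_p(\tilde t)$. By (10) and Step 3, $U=O_p(\tilde t)$. Thus $\hat\Delta_1=O_p(\tilde t)$.

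Finally, $\sup|\tilde q-q|\le h_{k_1}^s/2$ with probability tending to one. On that event $2|\tilde q|\le h_k^s$ implies $|q|\le h_k^s$ for every $k\le k_1$. So $\tilde a_Q\le a_Q(q)$ for all $Q$, and $\tilde t\le\ell_n(P)$ by monotonicity. This proves (b). ∎

#### 6.2.4 Proof of Theorem 4

It suffices to construct priors on $\mathcal P$ with two properties:

- (i) $\theta\ge\theta(P)+c\ell_n(P)$ with prior probability tending to one.
- (ii) The mixture law of the sample is within $\zeta$ of $P^n$ in total variation.

Indeed, honesty and (i) give $\sup I_n\ge\theta(P)+c\ell_n(P)$ with mixture probability at least $1-\alpha-o(1)$. By (ii), this event has $P$-probability at least $1-\alpha-\zeta-o(1)$. Intersecting it with $\{\theta(P)\in I_n\}$ proves the theorem.

Write $\omega=\omega_n(q)$. Step 1 handles the $n$ with $\omega\le v_n$, and Steps 2–5 handle the others.

*Step 1: the case $\omega\le v_n$.* One of the closed sets $\{q\ge0\}$ and $\{q\le0\}$ has measure at least $S(\mathcal B)/2$. By symmetry, suppose it is $F=\{x\in\mathcal B:q(x)\ge0\}$. Let $h=n^{-1/(2s+1)}$, and take a maximal family of disjoint cubes of side $h$ centred on $F$. Their number is of order $h^{1-d}$, and each has $\int\varphi_R\,dS\ge ch^{d-1}$.

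Apply Lemma 3 with $t_R=\eta h^s$ and $\eta$ small. The perturbation $\chi=\lambda\sum t_R\varphi_R$ raises $\int|q|\,dS$ by at least
$$\int\chi\,dS-2\int_{\mathcal B\setminus F}\chi\,dS\ge\eta v_n(c-o(1)).$$
The last step holds because the points of $\mathcal B\setminus F$ within $Ch$ of the closed set $F$ have vanishing measure.

The likelihood ratio of the sample has second moment at most $(1+C\eta^2h^{2s+1})^n\le e^{C\eta^2}$. For small $\eta$, the point mass at $P_t$ satisfies (i) and (ii).

*Step 2: choosing cubes when $\omega>v_n$.* Put $\pi_Q=\min\{1,N_Qa_Q/\omega\}$. By (2),
$$\sum\pi_Qa_Q=\omega,\qquad\sum\pi_Q^2/N_Q\le\sum\pi_Qa_Q/\omega=1 .$$
Fix a positive integer $j$ so large that coefficients $|t_R|\le2L\,2^{-js}h_R^s$ in Lemma 3 always produce laws in $\mathcal P$.

Translate the whole dyadic grid by a vector in $[0,1)^d$. For $k_0\le k\le k_1$, let $\mathcal R_k$ be the translated cubes of side $2^jh_k$ that meet $\mathcal B$. For $R\in\mathcal R_k$ define $u_R=h_k^s$, $N_R=N_k$, and
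$$p_R=\max\{\pi_Q:Q\in\mathcal Q_k,\ Q\cap R\ne\emptyset\},$$
$$\bar a_R=u_RS\{x\in R:|q|\le u_R\},\qquad a_R^\circ=u_RS\{x\in R^\circ:|q|\le u_R\}.$$
Each $Q\in\mathcal Q_k$ meets at most $2^d$ cubes of $\mathcal R_k$, so
$$\sum_Rp_R^2/N_R\le2^d .\tag{14}$$

For $Q\in\mathcal Q_k$, let $\bar\pi_Q$ be the largest $p_R$ among the $R\in\mathcal R_k$ meeting $Q$. Each $R$ meets at most $(2^j+1)^d$ such $Q$, so $\sum\bar\pi_Q^2/N_Q\le C$. Lemma 2(b) then gives
$$\sum_Rp_R\bar a_R\le\sum_Q\bar\pi_Qa_Q\le C\omega .\tag{15}$$

Under a uniformly random translation, a given point lies in the part $R^\circ$ of its cube of $\mathcal R_k$ with probability $2^{-d}$. The expectation of $\sum_Rp_Ra_R^\circ$ is therefore at least $2^{-d}\sum\pi_Qa_Q=2^{-d}\omega$. Fix a translation for which the sum is at least this large.

Keep only the cubes with $a_R^\circ>c_4\bar a_R$, where $c_4$ is a small constant. By (15), the discarded cubes contribute at most $Cc_4\omega$. From now on $R$ ranges over the kept cubes, and for small $c_4$,
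$$\sum_Rp_Ra_R^\circ\ge2^{-d-1}\omega .\tag{16}$$
The sets $\{|q|\le h_k^s\}$ decrease with $k$. So every kept $R$ satisfies
$$\sum_{R'\subseteq R}a_{R'}^\circ\le\sum_{i\ge0}2^{-is}\bar a_R\le Ca_R^\circ .\tag{17}$$

*Step 3: the prior.* Fix $\eta\in(0,1)$. Draw independent variables $J_R\sim\mathrm{Bernoulli}(\eta p_R)$ and independent uniform signs $\sigma_R$. Let $\mathcal A$ consist of the cubes with $J_R=1$ that are maximal under inclusion. These cubes are disjoint.

Apply Lemma 3 with $t_R=2L\sigma_Ru_R$ for $R\in\mathcal A$. By the choice of $j$, the resulting law $P_t$ belongs to $\mathcal P$.

*Step 4: property (i).* Let $\chi_R=2Lu_R\lambda\varphi_R$, which is at least $2u_R$ on $R^\circ\cap\mathcal B$. For $\sigma=\pm1$,
$$|q+\sigma\chi_R|-|q|=(\chi_R-|q|)_++\sigma\,\mathrm{sgn}(q)\min\{\chi_R,|q|\}.$$
The first term integrates to at least $a_R^\circ$. Every cube with $J_R=1$ lies in a member of $\mathcal A$. So (17) gives
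$$D\{\theta(P_t)-\theta(P)\}\ge c\sum_RJ_Ra_R^\circ+\sum_{R\in\mathcal A}\sigma_Rg_R ,$$
where the $g_R$ are nonrandom and $|g_R|\le Cu_RS(R)$.

By (16), the first sum has mean at least $c\eta\omega$. The second has mean zero. Each has variance at most
$$C\sum_Ru_R^2S(R)^2\le C\sum_{k\ge k_0}h_k^{2s+d-1}=o(v_n^2),$$
by (4). Since $\omega>v_n$, Chebyshev's inequality gives (i) for every fixed $\eta$.

*Step 5: property (ii).* Let primes on $t$, $\mathcal A$, $J$ and $\sigma$ denote an independent draw from the prior. Put $B_{RR'}=4L^2nu_Ru_{R'}\mathbb E_P[\psi_R\psi_{R'}]$. The second moment of the mixture likelihood ratio is
$$M=\mathbb E\Big(\mathbb E_P\Big[\frac{dP_t}{dP}\frac{dP_{t'}}{dP}\Big]\Big)^n\le\mathbb E\exp\Big(\sum_{R\in\mathcal A,\,R'\in\mathcal A'}\sigma_R\sigma'_{R'}B_{RR'}\Big).$$
The coefficient $B_{RR'}$ vanishes unless the two cubes are nested. Let $\mathcal D_i(R)$ be the kept cubes inside $R$ of side $2^{-i}h_R$. For $R'\in\mathcal D_i(R)$, the bound $|\mathbb E_P\psi_R\psi_{R'}|\le Ch_{R'}^d$ gives
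$$B_{RR'}^2\le C\,2^{-id}(N_RN_{R'})^{-1/2}\le C .\tag{18}$$

Join $R\in\mathcal A$ to $R'\in\mathcal A'$ when they are nested. The smaller cube of any edge has no other neighbour, so this bipartite graph is a forest. Given $\mathcal A$ and $\mathcal A'$, the products $\sigma_R\sigma'_{R'}$ along its edges are therefore independent uniform signs. Using $\cosh x\le e^{x^2/2}$ and then Cauchy–Schwarz,
$$M\le\mathbb Ee^{(T+T')/2}\le\mathbb Ee^T,\qquad T=\sum_{R\in\mathcal A}\sum_{R'\subseteq R}J'_{R'}B_{RR'}^2 ,$$
where $T'$ is $T$ with the two draws exchanged.

Given $\mathcal A$, each $J'_{R'}$ appears in $T$ at most once, with a bounded coefficient. Put $z_R=p_RN_R^{-1/2}$. By (18),
$$\mathbb E[e^T\mid\mathcal A]\le\exp\Big(\sum_{R\in\mathcal A}H_R\Big),\qquad H_R=C\eta N_R^{-1/2}\sum_{i\ge0}2^{-id}\sum_{R'\in\mathcal D_i(R)}z_{R'} .$$

Let $z_{R,i}=(\sum_{\mathcal D_i(R)}z_{R'}^2)^{1/2}$. Since $|\mathcal D_i(R)|\le2^{id}$,
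$$H_R\le C\eta N_R^{-1/2}\sum_{i\ge0}2^{-id/2}z_{R,i} .$$
By (14), $\sum_Rz_{R,i}^2\le\sum_Rz_R^2\le2^d$ for every $i$. Hence $H_R\le C\eta$, and
$$\sum_Rp_RH_R\le C\eta\sum_{i\ge0}2^{-id/2}\sum_Rz_Rz_{R,i}\le C\eta .$$
Finally,
$$M\le\mathbb E\exp\Big(\sum_RJ_RH_R\Big)=\prod_R\{1+\eta p_R(e^{H_R}-1)\}\le e^{C\eta^2}.$$
The total variation distance is at most $\frac12(M-1)^{1/2}$, so a small $\eta$ gives (ii). ∎

#### 6.2.5 Proof of Theorem 5

The following fact is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem on the polynomial approximation of $|x|$. For every positive even $m$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ that have equal moments up to order $m$ and satisfy
$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/m .$$

*Two priors.* Fix $L''\in(L',L)$. Let $P\in\mathcal P(s,L'')$ have $q=0$ on $\mathcal B\cap O$, where $O$ is a ball centred on $\mathcal B$. Fix a small $\eta>0$. Constants may now depend on $O$ and $\eta$.

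Let $h=(\log n/n)^{1/(2s+d)}$ and $m=2\lceil A\log n\rceil$, with $A$ a large constant. Inside $O$, place disjoint cubes of side $h$ centred on $\mathcal B$, their number being of order $h^{1-d}$. Apply Lemma 3, drawing the ratios $t_R/(\eta h^s)$ independently from $\nu_0$ for the first prior and from $\nu_1$ for the second. Then
$$\theta(P_t)=\theta(P)+D^{-1}\sum_R|t_R|\int\lambda\varphi_R\,dS .$$
The two prior means of $\theta$ differ by at least $ch^s/m\ge c\delta_n$. The prior standard deviations are $O(h^{s+(d-1)/2})=o(\delta_n)$.

*The mixtures are close.* The probabilities $P_t(X\in R)$ do not depend on $t$. Condition on which observations fall in each cube, and let $n_R$ be their number. The cubes are then independent under each mixture.

In cube $R$, expand the conditional likelihood ratio in products of the centred variables $\psi_R$. These products are orthogonal under $P$, and the terms of order at most $m$ agree under the two priors. The squared $L^2$ distance between the two mixture likelihood ratios is thus at most
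$$4\sum_{i>m}\binom{n_R}{i}(Ch^{2s})^i .$$
Since $\mathbb E\binom{n_R}i\le(Cnh^d)^i/i!$, its expectation is at most $4\sum_{i>m}(C\log n)^i/i!$. This is at most $n^{-4}$ when $A$ is large. There are $O(n)$ cubes, so the two mixtures are within $O(1/n)$ in total variation.

*Part (a).* Take $P=P_0$. Under the first mixture, an honest interval comes within $o(\delta_n)$ of both prior means with probability at least $1-2\alpha-o(1)$. This proves (a).

*Part (b).* The same construction shows that, for all large $n$, some $t$ satisfies
$$P_t\big(|T_n-\theta(P_t)|\ge c\delta_n\big)\ge1/3 .$$
Because $\mathcal B$ is infinite, there are disjoint balls $O_1,O_2,\dots$ centred on it. Starting from $P_0$, apply this statement successively to $P_{l-1}$ in the ball $O_l$, with amplitude $\eta_l$. This yields a constant $c^{(l)}>0$, a sample size $n^{(l)}>n^{(l-1)}$ and a law $P_l$ such that, at $n=n^{(l)}$,
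$$\delta_n'\le c^{(l)}\delta_n/2,\qquad P_l\big(|T_n-\theta(P_l)|\ge c^{(l)}\delta_n\big)\ge1/3 .$$

By Lemma 3, step $l$ changes the law in total variation, the parameter $\theta$ and the radius of the class by $O(\eta_l)$, uniformly in $l$. It changes $\mu_+$, or $f_\pm$, by a smooth function of Hölder norm $O(\eta_l)$.

Each $\eta_l$ is chosen after the earlier steps. The sequence can therefore decrease so quickly that every $P_l$ lies in $\mathcal P(s,L'')$, and that the $P_l$ converge to a law $P_\infty\in\mathcal P$ with
$$n^{(l)}\,\mathrm{TV}(P_\infty,P_l)\le\tfrac1{12},\qquad|\theta(P_\infty)-\theta(P_l)|\le c^{(l)}\delta_{n^{(l)}}/2\qquad\text{for all }l .$$
Then $P_\infty(|T_n-\theta(P_\infty)|\ge\delta_n')\ge1/4$ at every $n=n^{(l)}$. ∎
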